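# A CLASSIFICATION OF STATIONARY PROJECTION ITERATIONS IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

1\. We consider linear iterations, with constant coefficients and finite memory, that are built from the closest-point map on a closed convex set. We determine exactly which of them converge for all data in every uniformly convex Banach space.

The question is decided by running the iteration once on the real line. Suppose that the iteration is stable when the set is a point and when it is the whole space. If a certain scalar orbit $(t_k)$ satisfies $\sum|t_k|\le 2$, the iteration always converges in norm. Otherwise it has a nonconstant periodic orbit for a polytope in some finite-dimensional $\ell_s$ (Theorem 3). The same scalar orbit determines, within the range allowed by the two linear cases, the worst-case geometric rate at which the distances to the set converge (Theorem 4).

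We then extend the classification to finitely many sets (Theorem 5). Finally we show that the same test decides the convergence of stationary multistep mirror descent, for functions that are smooth and strongly convex relative to an arbitrary differentiable strongly convex kernel (Theorem 6).

2\. Throughout, $X$ is a real uniformly convex Banach space, $C\subset X$ is nonempty, closed and convex, $P$ is the closest-point map on $C$, and $Q=I-P$. The map $P$ is single-valued and continuous. For $p\in C$, the Hahn–Banach theorem shows that $P(p+q)=p$ if and only if some $f\in X^*$ satisfies

$$\|f\|\le 1,\qquad f(q)=\|q\|,\qquad f(c-p)\le 0\quad\text{for all }c\in C. \tag{1}$$

In particular,

$$P(Px+tQx)=Px\qquad(t\ge 0). \tag{2}$$

Nashed [**11**] proved that in a Hilbert space the iteration $x_{k+1}=(1-\alpha)x_k+\alpha(u-Px_k)$, $0<\alpha<1$, converges to the solution of $x+Px=u$. He asked how this convergence is related to the geometry of more general spaces. His argument uses the monotonicity and nonexpansiveness of $P$. In dimension at least three, however, all closest-point maps are nonexpansive only in inner product spaces [**13**]. We ask which iterations survive the loss of these properties.

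The iterations to be classified are

$$x_k=v+\sum_{j=1}^m\,(a_jPx_{k-j}+b_jQx_{k-j}),\qquad k\ge m. \tag{3}$$

Here $a_j,b_j$ are real, and $v,x_0,\dots,x_{m-1}\in X$ are arbitrary. Put $A(z)=1-\sum a_jz^j$ and $B(z)=1-\sum b_jz^j$. We let $z$ act on sequences as the delay, $(zx)_k=x_{k-1}$. With $p_k=Px_k$ and $q_k=Qx_k$, (3) becomes

$$(Ap+Bq)_k=v. \tag{4}$$

A polynomial is *stable* if it has no zeros in $|z|\le1$. If $A$ is stable, then $A(1)>0$ and $1/A$ has absolutely summable coefficients.

With $a_j=b_j=0$ for $j>m$, define the *test sequence* of $(A,B)$ by

$$t_k=b_k-a_k+\sum_{j=1}^{k-1}\big(a_jt_{k-j}^+-b_jt_{k-j}^-\big),\qquad k\ge1, \tag{5}$$

where $t^\pm=\max(\pm t,0)$. For $k>m$ this is (3) itself, with $X=\mathbb R$, $C=[0,\infty)$ and $v=0$.

In Hilbert space, (3) can be studied with the multipliers of Zames and Falb [**16**], [**8**]. The closest earlier result is that of Kharitenko and Scherer [**7**]: the multiplier test is necessary and sufficient for a gain bound that is uniform over Euclidean spaces of all dimensions. For Euclidean cycles and exact rates see [**5**], [**12**]. All this work depends on the inner product. From [**7**] and [**5**] we take the idea of producing periodic orbits by linear programming and cyclic shifts. The device of rewriting a multistep recursion as an infinite one with nonnegative coefficients comes from the boundedness theory of multistep methods; see [**6**].

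Call a power series $\mu=\sum_{j\ge1}\mu_jz^j$ a *weight* if $\mu_j\ge0$ and $\mu(1)\le1$. We shall need the Wiener–Hopf factorization for random walks [**4**, XVIII.3].

THEOREM 1. *Let $\varphi(z)=\sum_{j\in\mathbb Z\setminus\{0\}}\varphi_jz^j$, where $\varphi_j\ge0$ and $\sum\varphi_j\le1$. Then there are weights $\chi,\tilde\chi$ and a constant $\gamma>0$ such that*

$$1-\varphi(z)=\gamma\,(1-\chi(z))(1-\tilde\chi(1/z)),\qquad |z|=1.$$

Our results rest on the following alternative for the equation

$$(1-\mu)B=(1-\nu)A. \tag{6}$$

THEOREM 2. *Let $A$ and $B$ be stable.*

(a) *Equation* (6) *has a solution in weights if and only if $\sum|t_k|\le2$. In that case $\mu^\circ=\sum t_k^-z^k$, $\nu^\circ=\sum t_k^+z^k$ is such a solution.*

(b) *If* (6) *has no solution in weights, there are an integer $N\ge2$ and real $N$-periodic sequences $\pi,\eta$ such that*

$$A\pi+B\eta=0,\qquad \pi_j<\pi_0\ \text{ and }\ \eta_j<\eta_0\quad\text{for } j\not\equiv0\pmod N. \tag{7}$$

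PROOF. (a) In terms of coefficients, (6) reads

$$\nu_k-\mu_k=b_k-a_k+\sum_{j=1}^{k-1}(a_j\nu_{k-j}-b_j\mu_{k-j}).$$

Thus $\mu^\circ,\nu^\circ$ is a formal solution. Moreover, any solution with nonnegative coefficients and with $\mu_k\nu_k=0$ for $k\le K$ agrees with it up to order $K$.

If $\sum|t_k|\le2$, we may put $z=1$ in (6). The numbers $1-\mu^\circ(1)$ and $1-\nu^\circ(1)$ then have the same sign and a nonnegative sum, so $\mu^\circ,\nu^\circ$ are weights.

Conversely, let weights $\mu,\nu$ solve (6), with $\mu_k\nu_k=0$ for $k<K$. This is no restriction when $K=1$. Put $\omega=\min(\mu_K,\nu_K)z^K$, and replace $\mu,\nu$ by

$$(\mu-\omega)/(1-\omega),\qquad(\nu-\omega)/(1-\omega).$$

The new series have nonnegative coefficients. The replacement divides $1-\mu$ and $1-\nu$ by $1-\omega$, so it preserves (6) and keeps both functions positive on $[0,1)$. Hence the new series are weights, and now $\mu_k\nu_k=0$ for $k\le K$. By induction, $\sum_{k\le K}|t_k|\le2$ for every $K$.

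(b) We assume that (7) is impossible for every $N$, and solve (6). If $u$ is $N$-periodic, then $\pi=Bu$ and $\eta=-Au$ satisfy $A\pi+B\eta=0$. So the linear forms

$$u\mapsto\pi_0-\pi_{-j},\qquad u\mapsto\eta_0-\eta_{-j}\qquad(-N/2<j\le N/2,\ j\ne0)$$

are never all positive. By Gordan's theorem, some convex combination of them vanishes identically. Let $\lambda_j,\lambda_j'$ be its coefficients, and put

$$M_N=\sum\lambda_j(1-z^j),\qquad M_N'=\sum\lambda_j'(1-z^j).$$

The coefficients of $M_NB-M_N'A$ then sum to zero over each residue class modulo $N$. All its exponents lie in $(-N/2,\,N/2+m]$, so any fixed coefficient vanishes once $N$ is large.

Along a subsequence, $M_N$ and $M_N'$ converge coefficientwise. The limits have the form $M=c(1-\varphi)$ and $M'=c'(1-\varphi')$, with $c,c'\ge0$, $c+c'=1$, and $\varphi,\varphi'$ as in Theorem 1. They satisfy $MB=M'A$ on $|z|=1$. If one of $c,c'$ were zero, so would be the other; hence both are positive. Theorem 1 gives weights and positive constants with

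$$M=\gamma(1-\mu(z))(1-\tilde\mu(1/z)),\qquad M'=\gamma'(1-\nu(z))(1-\tilde\nu(1/z)).$$

In the open unit disc define

$$U=\frac{(1-\mu)B}{(1-\nu)A},\qquad V=\frac{\gamma'}{\gamma}\,\frac{1-\tilde\nu}{1-\tilde\mu}.$$

For any weight $\chi$, the function $1-\chi$ has positive real part on the closed disc, except at finitely many boundary points. Its principal logarithm has bounded imaginary part and therefore belongs to $H^2$. Thus $\log U$ and $\log V$ belong to $H^2$ and are real at $0$, and $|\operatorname{Im}\log V|<\pi$ almost everywhere on the circle.

The identity $MB=M'A$ says that $U=\overline V$ almost everywhere on the circle. So $\log U$ and $\log V$ have the same real part there, and consequently $U=V$. It follows that $V$ is real on the circle, which forces $\operatorname{Im}\log V=0$. Hence $U$ is constant. Since $U(0)=1$, this is (6). ∎

REMARK 1. Let weights $\mu,\nu$ solve (6), with $A,B$ stable and $\nu(1)=1$, and let $d=\gcd\{j:\nu_j>0\}$. For a primitive $d$th root of unity $\zeta$, (6) gives $\mu(\zeta)=1$. So $\mu_j=0$ unless $d$ divides $j$. Hence $B/A=(1-\nu)/(1-\mu)$ is a power series in $z^d$.

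3\. **The convergence theorem.** For stable $A,B$ and $v\in X$ put

$$p^*=P\big(v/A(1)\big),\qquad q^*=\big(v-A(1)p^*\big)/B(1),\qquad x^*=p^*+q^*. \tag{8}$$

By (2), $Px^*=p^*$. We denote by $f^*$ a functional satisfying (1) for $p^*,q^*$, and by $f_k$ one for $p_k,q_k$. Two lemmas correspond to the two sides of the alternative in Theorem 2.

LEMMA 1. *Let $A,B$ be stable, and let weights $\mu,\nu$ solve* (6). *Let $(x_k)_{k\ge0}$ be any sequence in $X$ such that $p_k=Px_k$ and $q_k=Qx_k$ satisfy $(Ap+Bq)_k\to v$. Then $p_k\to p^*$ and $q_k\to q^*$.*

PROOF. Set $p_k=p^*$ and $q_k=q^*$ for $-\infty\le k<0$. Put $\mu_\infty=1-\mu(1)$ and $\nu_\infty=1-\nu(1)$, and let $\sum'$ denote summation over $1\le j\le\infty$, the index $\infty$ included.

The sequence $\varepsilon=Ap+Bq-v$ vanishes for $k<0$ and tends to $0$. The series $W=(1-\mu)/A=(1-\nu)/B$ has absolutely summable coefficients, so $e=W\varepsilon$ also tends to $0$. Applying $W$ and $1/A$ to the definition of $\varepsilon$, we obtain

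$$p_k+q_k={\sum}'\mu_jp_{k-j}+{\sum}'\nu_jq_{k-j}+e_k, \tag{9}$$

$$p-p^*=-(B/A)(q-q^*)+(1/A)\varepsilon. \tag{10}$$

The first sum in (9) is a point of $C$. Applying $f_k$ therefore gives

$$\|q_k\|\le{\sum}'\nu_jf_k(q_{k-j})+\|e_k\|. \tag{11}$$

We claim that $L=\limsup\|q_k\|$ is at most $\|q^*\|$. Suppose not. Let $k\to\infty$ through indices for which $L_k=\|q_k\|\to L$; if $L=\infty$, choose them so that also $L_k\ge\|q_i\|$ for all $i\le k$. The ratios $\|q_{k-i}\|/L_k$, $i\ge0$, are uniformly bounded, and for fixed $i$ their upper limit is at most $1$.

Let $S$ be the set of integers $i\ge0$ for which $q_{k-i}-q_k=o(L_k)$. It contains $0$. For $i\in S$, write (11) at the index $k-i$ and divide by $L_k$. The left side tends to $1$. Up to $o(1)$, the right side is an average of uniformly bounded terms with upper limit at most $1$, and the term $j=\infty$ has upper limit less than $1$. Hence $\nu_\infty=0$, and

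$$f_{k-i}(q_{k-i-j})/L_k\to1\quad\text{whenever }\nu_j>0.$$

Also $f_{k-i}(q_{k-i})/L_k\to1$. Uniform convexity now gives $i+j\in S$ whenever $\nu_j>0$.

With $d$ as in Remark 1, it follows that $S$ contains $J,J+d,J+2d,\dots$ for some $J$. Put $c=B(1)/A(1)>0$. By Remark 1, (10) and dominated convergence,

$$p_{k-J}+cq_{k-J}=p^*+cq^*+o(L_k).$$

Take distances to $C$ and use (2). This yields $\|q_{k-J}\|=\|q^*\|+o(L_k)$, which contradicts $J\in S$ and $L>\|q^*\|$. The claim is proved. In particular $q$ is bounded, and by (10) so is $p$.

Now put $g_k=f^*(p^*-p_k)$ and $h_k=f^*(q^*-q_k)$. These sequences are bounded, $g_k\ge0$, $\liminf h_k\ge0$, and $(Ag+Bh)_k\to0$. Suppose that $h_k\not\to0$. Taking a limit of translates, we obtain bounded nonnegative sequences $g',h'$ on $\mathbb Z$ with $Ag'+Bh'=0$ and $h_0'>0$. Summation of this identity over $|k|\le n$ shows that

$$A(1)\sum_{|k|\le n}g_k'+B(1)\sum_{|k|\le n}h_k'\le\text{const}\cdot\sup_{|k|\ge n-m}(g_k'+h_k').$$

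Thus $g'$ and $h'$ are summable. The right side then tends to $0$, contrary to $h_0'>0$.

So $f^*(q_k)\to\|q^*\|$. Together with the claim and uniform convexity, this gives $q_k\to q^*$. Then $p_k\to p^*$ by (10). ∎

LEMMA 2. *Let $(p_k)$ and $(q_k)$ be $N$-periodic sequences in $\mathbb R^n$, with $N,n\ge2$. Suppose that for each $k$ there is a coordinate $i$ such that*

$$(q_k)_i>|(q_k)_{i'}|\quad(i'\ne i),\qquad (p_k)_i>(p_l)_i\quad(l\not\equiv k \bmod N).$$

*Let $C$ be the convex hull of the $p_k$. Then for all large $s$ we have $P(p_k+q_k)=p_k$ in $\ell_s^n$ for every $k$. In particular, $p_k+q_k$ is not constant.*

PROOF. The norming functional of $q_k$ is proportional to $|q_k|^{s-1}\operatorname{sgn}q_k$, taken coordinatewise. As $s\to\infty$ it tends to the $i$th coordinate functional. Hence for large $s$ it is negative at each $p_l-p_k$ with $l\not\equiv k$, and (1) holds. ∎

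THEOREM 3. *The following are equivalent.*

(a) *The iteration* (3) *converges in norm for every uniformly convex $X$, every $C$, every $v$ and all starting points.*

(b) *$A$ and $B$ are stable, and* (3) *has no nonconstant periodic orbit when $X=\ell_s^n$, $2\le s<\infty$, and $C$ is a polytope.*

(c) *$A$ and $B$ are stable, and* (6) *has a solution in weights.*

(d) *$A$ and $B$ are stable, and $\sum_{k\ge1}|t_k|\le2$.*

*When these conditions hold, the limit is the point $x^*$ of* (8).

PROOF. Assume (a) and take $X=C=\mathbb R$, so that (3) is $Ax=v$. If $A(1)=0$, no solution with $v=1$ converges. If $A(z_0)=0$ with $|z_0|\le1$ and $z_0\ne1$, then the real or the imaginary part of $z_0^{-k}$ is a divergent solution with $v=0$. So $A$ is stable. The choice $C=\{0\}$ does the same for $B$. Thus (a) implies (b).

Suppose that $A,B$ are stable and that (c) fails. Take $\pi,\eta$ from (7), choose a constant $c$ with $\eta+c>0$, and put

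$$p_k=(\pi_{k-i})_{i\in\mathbb Z/N},\qquad q_k=(\eta_{k-i}+c)_{i\in\mathbb Z/N}.$$

Then $Ap+Bq$ is constant, and Lemma 2 applies with $i=k$. So (b) fails. Thus (b) implies (c).

Lemma 1 shows that (c) implies (a) and identifies the limit. Theorem 2 shows that (c) and (d) are equivalent. ∎

For Nashed's iteration, $a_1=1-2\alpha$ and $b_1=1-\alpha$. Then (5) gives $\sum|t_k|=\max(\tfrac12,3\alpha-1)$, so the test is passed on the whole range $0<\alpha<1$. We next apply the test to two families of methods with memory.

COROLLARY 1. *Let $\tau>0$ and $0\le\beta<1$. The heavy-ball iteration*

$$x_{k+1}=x_k-\frac{\tau}{1+\lambda}(x_k+\lambda Px_k-u)+\beta(x_k-x_{k-1})$$

*has property* (a) *of Theorem 3 for every $\lambda>0$ if and only if $\sqrt\tau+\sqrt\beta\le1$.*

PROOF. Here $A=1-(1+\beta-\tau)z+\beta z^2$ and $B=A-\tau'z$, where $\tau'=\tau\lambda/(1+\lambda)$. Write $1/A=\sum w_kz^k$.

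If $\sqrt\tau+\sqrt\beta\le1$, then $A=(1-r_1z)(1-r_2z)$ with $0\le r_i<1$. So $\nu=\tau'z/A$ is a weight with $\nu(1)<1$. The polynomial $B=(1-\nu)A$ is stable, and (6) holds with $\mu=0$.

Otherwise $w_1<0$ or $A$ has nonreal zeros, so there is a first negative coefficient $w_K$. By (5), $t_k=\tau'w_{k-1}$ for $k\le K$. Summing the recurrence for $w$ gives

$$\tau\sum_{k<K}w_k=1-w_K+\beta w_{K-1}>1.$$

Hence $\sum t_k^+>1$ for large $\lambda$, and $\nu^\circ$ is not a weight. ∎

Now let $\rho,\sigma$ be real polynomials in the delay $z$, with $\rho(0)>0$, $\sigma(0)\ge0$, $\rho(1)=0$ and $\sigma(1)=-\rho'(1)\ne0$. They define a consistent, possibly implicit, linear multistep method

$$\rho\,x+\tau\sigma\,(x+\lambda Px-u)=0$$

for the equation $x'=u-x-\lambda Px$.

COROLLARY 2. *If this method has property* (a) *of Theorem 3 for all $\tau,\lambda>0$, then its order is one.*

PROOF. The method is $\tilde Ap+\tilde Bq=\tau\sigma(1)u$, where $\tilde A=\rho+\tau(1+\lambda)\sigma$ and $\tilde B=\rho+\tau\sigma$. By (2), the map $x\mapsto Px+(\tilde B(0)/\tilde A(0))Qx$ is a homeomorphism of $X$. It carries the method into (3), with $A=\tilde A/\tilde A(0)$ and $B=\tilde B/\tilde B(0)$. Hence

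$$\tau(1+\lambda)\tilde B/\tilde A=c\,(1-\nu)/(1-\mu)$$

for some $c>0$ and some weights $\mu,\nu$.

Let $\tau\to0$ and $\tau\lambda\to\infty$ along a sequence for which the weights converge coefficientwise. For $z<1$ near $1$, the left side tends to $\rho/\sigma>0$. So the constants have a finite positive limit, and in the limit $\rho/\sigma=c(1-\nu)/(1-\mu)$. Since $\rho(1)=0$, we have $\nu(1)=1$. Then

$$\frac{\rho}{(1-z)\sigma}=c\cdot\frac{1-\nu}{1-z}\cdot\frac1{1-\mu}$$

is a power series with nonnegative coefficients, and it tends to $1$ as $z\uparrow1$. Thus $\rho/\sigma\le1-z$ for $z<1$ near $1$. Order two would require $\rho/\sigma=(1-z)+\frac12(1-z)^2+O((1-z)^3)$. ∎

REMARK 2. Dahlquist's barrier for $A$-stability is order two [**2**]. An order-one barrier is known for unconditional contractivity in arbitrary norms [**14**]; Corollary 2 asks only for convergence to equilibrium. For example, the second-order backward differentiation formula gives stable $A,B$ for all $\tau,\lambda>0$. It therefore has a spurious periodic orbit for some $\tau,\lambda$ and some polytope in an $\ell_s^n$.

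4\. **The rate of convergence.** We keep the conventions of the proof of Lemma 1. The following estimate will also be used in §6.

LEMMA 3. *Let $g,h:X\to[0,\infty]$ be convex, with $g(p^*)=h(q^*)=0$. Let two sequences $p,q$, equal to $p^*,q^*$ for $k<0$, satisfy* (9), *and let $y_k\in\partial g(p_k)\cap\partial h(q_k)$ for $k\ge0$. Put*

$$\begin{aligned}\Delta_k={}&{\sum}'\mu_j\big[g(p_{k-j})-g(p_k)-y_k(p_{k-j}-p_k)\big]\\&+{\sum}'\nu_j\big[h(q_{k-j})-h(q_k)-y_k(q_{k-j}-q_k)\big],\end{aligned}$$

*in which every bracket is nonnegative. If $0<r\le1$, $\mu(1/r)\le1$ and $\nu(1/r)\le1$, then*

$$r^{-n}\big(g(p_n)+h(q_n)\big)+\sum_{k=0}^nr^{-k}\Delta_k\le\sum_{k=0}^nr^{-k}y_k(e_k). \tag{12}$$

PROOF. Applying $y_k$ to (9) gives

$$g(p_k)+h(q_k)+\Delta_k=\sum_{j=1}^k\big(\mu_jg(p_{k-j})+\nu_jh(q_{k-j})\big)+y_k(e_k).$$

Multiply by $r^{-k}$ and add over $0\le k\le n$. The double sum on the right is at most $\sum_{i<n}r^{-i}(g(p_i)+h(q_i))$. ∎

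In the next theorem, the hypothesis on zeros says that the error is $o(r^k)$ in the two linear cases $C=X$ and $C=\{0\}$.

THEOREM 4. *Let the conditions of Theorem 3 hold, let $0<r<1$, and suppose that $A,B$ have no zeros in $|z|\le1/r$. Then*

$$\operatorname{dist}(x_k,C)-\operatorname{dist}(x^*,C)=O(r^k) \tag{13}$$

*holds for every uniformly convex $X$, every $C$ and every orbit of* (3) *if and only if $\sum|t_k|r^{-k}\le2$.*

PROOF. The stable pair $A(z/r),B(z/r)$ has the test sequence $t_kr^{-k}$.

Suppose that $\sum|t_k|r^{-k}\le2$, and use $\mu^\circ,\nu^\circ$ in (9). By Theorem 2, $\mu^\circ(1/r)\le1$ and $\nu^\circ(1/r)\le1$. The series $W(z/r)$ has absolutely summable coefficients and $\varepsilon$ has finite support, so $\sum r^{-k}\|e_k\|<\infty$.

Apply Lemma 3 with $y_k=f_k-f^*$ and $h(q)=\|q\|-f^*(q)$, and with $g(p)=f^*(p^*-p)$ on $C$ and $g=\infty$ elsewhere. Since $\|y_k\|\le2$, both $g(p_k)$ and $h(q_k)$ are $O(r^k)$. Applying $f^*$ to $q-q^*=-(A/B)(p-p^*)+(1/B)\varepsilon$ gives $f^*(q_k-q^*)=O(r^k)$. Hence

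$$\|q_k\|-\|q^*\|=h(q_k)+f^*(q_k-q^*)=O(r^k),$$

which is (13).

Now suppose that $\sum|t_k|r^{-k}>2$. Choose $R\in(r,1)$ with $\sum|t_k|R^{-k}>2$, and take $\pi,\eta$ from (7) for the pair $A(z/R),B(z/R)$. Subtract $\pi_0$ from $\pi$ and add $\pi_0A(1/R)/B(1/R)$ to $\eta$. This preserves (7) and makes $\pi_0=0$. Then $\pi$ has negative mean, so $\eta$ has positive mean, and we may normalize $\eta_0=1$. Put $u_k=(\pi_{k-i})_i$ and $w_k=(\eta_{k-i})_i$ in $\mathbb R^N$, with coordinates indexed modulo $N$.

For each $k$, take a Euclidean ball in the half-space $\{y_k\le1\}$ that touches the boundary at $w_k$. Choose it so large that $0$ and the other $w_l$ are interior points. Let $\gamma$ be the Minkowski functional of the intersection of these $N$ balls. Then $\gamma(w_k)=1$, $\gamma(y)\ge y_k$ for all $k$, and $\gamma^2$ is strictly convex. Put

$$K=\{(t,y)\in\mathbb R\times\mathbb R^N:\ t+\gamma(y)+\gamma(y)^2\le1\}.$$

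The set $K\cap(-K)$ is a bounded strictly convex neighborhood of $0$. It is therefore the unit ball of a uniformly convex norm.

The Minkowski functional of $K$ at $(1,y)$ is $\phi(\gamma(y))$, where $\phi(\gamma)$ is the positive root of $\phi^2=(1+\gamma)\phi+\gamma^2$. The function $\phi$ is increasing, $\phi(0)=1$, and $\phi(\gamma)\ge1+\gamma$. The Minkowski functional of $-K$ is continuous and vanishes at $(1,0)$. Hence

$$\|(1,y)\|\ge\phi(\gamma(y)),\quad\text{with equality for small }y.$$

Let $C=\{0\}\times(-\infty,0]^N$, $p_k=(0,R^ku_k)\in C$ and $q_k=(1,R^kw_k)$. Then $Ap+Bq=(B(1),0)$. For $c\in C$, the point $p_k+q_k-c$ has the form $(1,y)$ with $y_k\ge R^k$. Its norm is thus at least $\phi(R^k)$, which equals $\|q_k\|$ for large $k$. So a tail of $x_k=p_k+q_k$ is an orbit of (3). Its distances to $C$ are $\phi(R^k)\ge1+R^k$ and tend to $1$, and (13) fails. ∎

If $A(1)=(1+\lambda)B(1)$, then $x^*$ solves $x+\lambda Px=v/B(1)$. For this equation, no amount of memory improves on simple relaxation.

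COROLLARY 3. *Under the hypotheses of Theorem 4, let $A(1)=(1+\lambda)B(1)$ with $\lambda>0$. If* (13) *always holds, then $r\ge\lambda/(1+\lambda)$. The one-step method $a_1=0$, $b_1=\lambda/(1+\lambda)$ satisfies* (13) *for every larger $r$.*

PROOF. We have $\nu^\circ(1)\le r\,\nu^\circ(1/r)\le r$. By (6),

$$1\ge1-\mu^\circ(1)=(1+\lambda)(1-\nu^\circ(1))\ge(1+\lambda)(1-r).$$

For the one-step method, $t_1=b_1$ and $t_k=0$ for $k>1$. ∎

In Hilbert space, by contrast, a two-step method attains the factor $1-(1+\lambda)^{-1/2}$ [**15**].

5\. **Several convex sets.** Let $C_1,\dots,C_n$ be nonempty closed convex sets, with maps $P_l$ and $Q_l$. Consider the iteration that projects once on each set in each sweep:

$$x_k^i=v_i+\sum_{l=1}^n\sum_{j=0}^m\big(a_j^{il}P_lx_{k-j}^l+b_j^{il}Q_lx_{k-j}^l\big),\qquad 1\le i\le n, \tag{14}$$

where $a_0^{il}=b_0^{il}=0$ for $l\ge i$. This has the form (4) with matrix polynomials $A,B$. Put $G=B^{-1}A$. Since $G_{ii}(0)=1$, we may write $G_{ii}=A_i/B_i$ in lowest terms with $A_i(0)=B_i(0)=1$.

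THEOREM 5. *The iteration* (14) *converges for every uniformly convex $X$, all sets $C_i$, all $v_i$ and all starting points if and only if the following hold.*

(i) *$\det A$ and $\det B$ are stable.*

(ii) *$G$ is triangular after a reordering of the sets.*

(iii) *The test sequence of each pair $(A_i,B_i)$ satisfies $\sum|t_k|\le2$.*

PROOF. Under (i), the matrices $B^{-1}$, $G$ and $G^{-1}$ have no poles in $|z|\le1$. If (ii) also holds, then $(G^{-1})_{ii}=1/G_{ii}$, so $A_i$ and $B_i$ are stable.

Assume (i)–(iii), with $G$ lower triangular, and extend all sequences by zero to $k<0$. The sequence $q+Gp=B^{-1}(Ap+Bq)$ converges. If $p^l$ converges for all $l<i$, it follows that $q^i+G_{ii}p^i$ converges, and hence so does $A_ip^i+B_iq^i$. By Lemma 1, $p^i$ and $q^i$ converge. This proves sufficiency by induction on $i$.

Condition (i) is necessary by the argument of Theorem 3, with all sets equal to $\mathbb R$ or all equal to $\{0\}$. When the determinant vanishes at $z=1$, take $v$ outside the range of $A(1)$ or $B(1)$.

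Assume now that (i) holds and that (ii) or (iii) fails. We shall find $N\ge2$ and a nonempty set $I$ of indices with the following property. For each $i\in I$, there is an $N$-periodic solution of $\eta=-G\pi$ in $\mathbb R^n$ such that $\pi^l=0$ for $l\notin I$, and $\pi^i,\eta^i$ satisfy the inequalities in (7).

If (ii) holds and (iii) fails at $i$, take $I=\{i\}$ and use Theorem 2.

If (ii) fails, the graph with edges $l\to i$ for $G_{il}\ne0$, $l\ne i$, contains a directed cycle. Let $I$ be its set of vertices, and let $l(i)$ be the predecessor of $i$. Choose a prime $N$ so large that no $G_{i,l(i)}$ vanishes at a primitive $N$th root of unity. Each $G_{i,l(i)}$ is then invertible on the real $N$-periodic sequences of mean zero. Let $\pi^i$ be such a sequence with a strict maximum at $0$. Choose $\pi^{l(i)}$ so that $\eta^i=\pi^i$, the other $\pi^l$ being zero.

We now work in $\mathbb R^{I\times\mathbb Z/N}$. Let the $(i,j)$ coordinates of $p_k^l$ and $q_k^l$ be the numbers $\pi_{k-j}^l$ and $\eta_{k-j}^l$ of the $i$th solution, with a large constant added to the latter when $l=i$. Then $Ap+Bq$ is constant. For $l\in I$, Lemma 2 applies to $p^l,q^l$ with the coordinate $(l,k)$ and supplies $C_l$. For $l\notin I$ take $C_l=\{0\}$. We obtain a nonconstant periodic orbit of (14) in a finite-dimensional $\ell_s$. ∎

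REMARK 3. Thus any feedback between different sets, however weak, destroys convergence in some space. Translating the sets by vectors $c_l$ changes $v$ by $A(1)c$, so the periodic orbit can be obtained with $v=0$. For example, for every $0<\epsilon<1$ the map $x\mapsto\epsilon P_2P_1x$ has a nonconstant periodic orbit for two polytopes in some $\ell_s^n$.

6\. **Gradient methods relative to a convex function.** Fix $0<l<L$. Call a pair of differentiable functions $\Phi,F:\mathbb R^n\to\mathbb R$ *admissible* if $\Phi$ is strongly convex and both $F-l\Phi$ and $L\Phi-F$ are convex. The last two conditions are relative strong convexity and relative smoothness [**1**], [**10**]. Consider the multistep mirror descent method

$$\nabla\Phi(y_k)=\sum_{j=1}^m\big(c_j\nabla\Phi(y_{k-j})-d_j\nabla F(y_{k-j})\big),\qquad\sum c_j=1. \tag{15}$$

The one-step method with $d_1=1/L$ is analyzed in [**10**]. Sufficient conditions for mirror descent in terms of Euclidean constants of $\Phi$ and $F$ are given in [**9**], and lower complexity bounds for $l=0$ in [**3**]. We obtain an exact criterion for all methods (15). Define $A$, $B$ and $t_k$ from

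$$a_j=c_j-Ld_j,\qquad b_j=c_j-ld_j.$$

THEOREM 6. *The method* (15) *converges to the minimizer of $F$, for every $n$, every admissible pair and all starting points, if and only if $A,B$ are stable and $\sum|t_k|\le2$. If $A,B$ are stable and $\sum|t_k|>2$, it has a nonconstant periodic orbit for some admissible pair.*

PROOF. The functions $\Phi_1=(F-l\Phi)/(L-l)$ and $\Phi_2=(L\Phi-F)/(L-l)$ are convex, with $\Phi=\Phi_1+\Phi_2$ and $F=L\Phi_1+l\Phi_2$. Setting $p_k=\nabla\Phi_1(y_k)$ and $q_k=\nabla\Phi_2(y_k)$ turns (15) into $Ap+Bq=0$. The examples $\Phi=y^2/2$ with $F=L\Phi$ or $F=l\Phi$ show that stability is necessary.

Let $A,B$ be stable and $\sum|t_k|>2$. Take $\pi,\eta$ from (7), put $p_k=(\pi_{k-i})_i$ and $q_k=(\eta_{k-i})_i$, and let $y_k$ be the $k$th unit vector of $\mathbb R^N$, indices being taken modulo $N$. For small $\delta>0$, the convex function $\max_i\langle p_i-\delta y_i,y\rangle$ equals $\langle p_k-\delta y_k,y\rangle$ near $y_k$. Mollify it with a kernel of small support and add $\delta|y|^2/2$. The result is a smooth strongly convex $\Phi_1$ with $\nabla\Phi_1(y_k)=p_k$. Construct $\Phi_2$ from $q$ in the same way. Then $(y_k)$ is a periodic orbit for the admissible pair $\Phi_1+\Phi_2$, $L\Phi_1+l\Phi_2$.

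Finally let $A,B$ be stable and $\sum|t_k|\le2$. We may assume that the minimizer of $F$ is $0$ and that $\Phi_1(0)=\Phi_2(0)=0$. Put $p^*=\nabla\Phi_1(0)$ and $q^*=\nabla\Phi_2(0)$, and set $y_k=0$ for $-\infty\le k<0$. Since $A(1)=L\sum d_j$ and $B(1)=l\sum d_j$, we have $A(1)p^*+B(1)q^*=0$. So (9) and (10) hold with the weights of Theorem 2, and $\sum|e_k|<\infty$.

Apply Lemma 3 with $r=1$, taking for $g,h$ the convex conjugates of $\Phi_1,\Phi_2$. By strong convexity, for some $\delta>0$,

$$g(p_k)+h(q_k)=\langle\nabla\Phi(y_k),y_k\rangle-\Phi(y_k)\ge\delta|y_k|^2.$$

Thus (12) shows first that $(y_k)$ is bounded, and then that $\Delta_k\to0$. The bracket multiplying $\nu_j$ in $\Delta_k$ equals

$$\Phi_2(y_k)-\Phi_2(y_{k-j})-\langle\nabla\Phi_2(y_{k-j}),\,y_k-y_{k-j}\rangle.$$

This is a continuous function of the two points, and it vanishes only when the gradients of $\Phi_2$ at them agree. By compactness, $q_k-q_{k-j}\to0$ whenever $\nu_j>0$, $1\le j\le\infty$.

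If $\nu_\infty>0$, then $q_k\to q^*$. If $\nu_\infty=0$, then $q_k-q_{k-d}\to0$, with $d$ as in Remark 1, and $B/A$ is a series in $z^d$. In both cases (10) gives

$$p_k-p^*+(l/L)(q_k-q^*)\to0.$$

This says that $\nabla F(y_k)\to0$. Since $F$ is strongly convex, $y_k\to0$. ∎

REMARK 4. The dimension and the exponent $s$ in our periodic examples depend on the iteration. A single space may admit more convergent iterations than Theorem 3 allows, as Hilbert space does. We have not determined them for a fixed $\ell_s$ with $s\ne2$, and we have not treated coefficients that vary with $k$.

## REFERENCES

1. H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. **42** (2017), 330–348.

2. G. Dahlquist, *A special stability problem for linear multistep methods*, BIT **3** (1963), 27–43.

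3. R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program. **194** (2022), 41–83.

4. W. Feller, *An introduction to probability theory and its applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

5. B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

6. W. Hundsdorfer, A. Mozartova and M. N. Spijker, *Stepsize restrictions for boundedness and monotonicity of multistep methods*, J. Sci. Comput. **50** (2012), 265–286.

7. A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

8. L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

9. M. Li, K. Laib, T. Hatanaka and I. Lestas, *Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence*, arXiv:2304.03886.

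10. H. Lu, R. M. Freund and Yu. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim. **28** (2018), 333–354.

11. M. Z. Nashed, *A decomposition relative to convex sets*, Proc. Amer. Math. Soc. **19** (1968), 782–786.

12. D. Pasechnyuk-Vilensky and M. Takáč, *Exact (non-)accelerations of heavy-ball discretizations*, arXiv:2611.13584.

13. R. R. Phelps, *Convex sets and nearest points*, Proc. Amer. Math. Soc. **8** (1957), 790–797.

14. M. N. Spijker, *Contractivity in the numerical solution of initial value problems*, Numer. Math. **42** (1983), 271–290.

15. B. Van Scoy, R. A. Freeman and K. M. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Systems Lett. **2** (2018), 49–54.

16. G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
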